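# Certifying Bilinear Dynamical Networks Against Finite-Energy Edge Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who spends energy $E$ modulating $m$ edges of a stable $n$-node network can raise its squared input-to-state gain to at most $Me^{\theta E}$. The bilinear $\mathcal H_2$-norm supplies bounds of this form, and we ask whether they have a converse. For a loop-free set of directed attacked edges, we show that the best $\mathcal H_2$ exponent stays within a bounded factor of the true one, over all stable nominal networks, exactly when the set consists of all edges from one group of nodes to another. We then add skew-symmetric multipliers to the generalized Lyapunov inequality. The resulting convex test is never weaker than the $\mathcal H_2$ bound, and it does have a converse. If the nominal network is controllable from its additive inputs, every valid pair $(M,\theta)$ is certified with constants $(17n^2M,\Lambda\theta)$. Here $\Lambda=O(n^3)$ for undirected networks and for nonnegative weights, and $\Lambda=O(mn^5)$ for directed attacks with arbitrary weights. For undirected networks the true exponent is NP-hard to compute, and the test determines it within a factor $n$, which is sharp for this test up to a factor of two.

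## I. Introduction

An adversary with access to the links of a network does not need to inject a large signal. By varying the couplings, it can make the network amplify a small one. De Oliveira, Siami and Sontag [1] model this situation by a bilinear system. They choose the edges to protect by minimizing its squared $\mathcal H_2$-norm [2], which they prove to be supermodular in the set of exposed edges.

Two reasons are given in [1] for using this cost. First, it is the steady-state variance under white-noise disturbances. Second, by a theorem of Redmann [3], it bounds the response to every deterministic disturbance of finite energy. The first statement is exact, but it describes random failures. The second describes an adversary, but it is only an upper bound. This suggests two questions. *When the $\mathcal H_2$-norm declares a network vulnerable, does an efficient attack exist? If not, is there a convex test with that property?*

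Constant edge perturbations of linear networks are studied in [4], [5], and Gramian metrics for discrete-time bilinear networks in [6]. For time-varying disturbances, a bilinear system with Hurwitz drift is integral input-to-state stable [7], and [3] gives a quantitative estimate in terms of the Gramian. That estimate has recently been extended to quadratic outputs [8] and quadratic dynamics [9]. These estimates do not say how far they are from the worst attack on a given system.

Converse results with a loss depending only on dimension are known in other settings. Ellipsoidal norms approximate the joint spectral radius within $\sqrt n$ [10]. Closest in method to our work, Li and Zhou [11] show that quadratic Lyapunov functions overestimate the transient peak of a single stable matrix by at most $2(n-1)$. We know of no such result for energy-limited multiplicative inputs. The difficulty is that the attacker can distribute its energy over time scales whose ratios are not controlled by the dimension.

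We measure vulnerability by the *attack exponent* $\kappa$, the largest logarithmic growth of the squared state per unit of attack energy. Our contributions are the following.

- The $\mathcal H_2$-norm can overestimate $\kappa$ by an arbitrary factor, already with two nodes. Theorem 3 identifies the loop-free directed edge sets for which this happens.
- Our main result, Theorem 5, shows that one skew-symmetric multiplier per edge reduces the loss to a polynomial in the size of the network, independent of the weights. It covers undirected networks, nonnegative weights, and directed disturbances with weights of any sign.
- For undirected networks, Theorem 6 gives a formula for $\kappa$ and reduces the loss in the exponent to $n$.

Skew-symmetric multipliers are a classical device for real uncertainty [12]. What is new here is the converse theorem. Like [11], its proof combines semidefinite duality with the interval-halving argument of Boyd and Doyle [13].

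Section II fixes the model and defines the attack exponent. Section III compares it with the $\mathcal H_2$-norm and states the converse theorem. Section IV draws the consequence for edge protection, Section V works out three examples, and Section VI lists what remains open. The longer proofs are in the Appendix.

## II. Preliminary Definitions

### A. Notations and Assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|_2$ for the $L^2$ norm of a signal. The elementary vectors are $e_i$, and $E_{ij}=e_ie_j^\top$. The symbols $\prec$ and $\preceq$ refer to the semidefinite order. A norm $V$ on $\mathbb R^n$ has dual norm $V^*$ and induced matrix norm $\|\cdot\|_V$. All disturbances are real and square integrable.

### B. Bilinear Dynamical Networks

As in [1], a network with $n$ nodes and a set $\mathcal E_a$ of $m\ge1$ attacked edges evolves by

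$$\dot x=\Big(N_0+\sum_{k=1}^m\eta_k(t)N_k\Big)x+Bv(t).\tag{1}$$

Throughout, $N_0$ is Hurwitz. Its off-diagonal entries are the nominal edge weights, and an attacked edge may have nominal weight zero. The columns of $B\neq0$ are elementary vectors. A *directed* disturbance on the edge $(i,j)$ from $i$ to $j$ has $N_k=E_{ji}$. An *undirected* one has $N_k=E_{ij}+E_{ji}$.

The converse theorem uses the following hypothesis.

**Assumption 1.** At least one of these conditions holds.

- **(U)** The network is undirected: $N_0,\dots,N_m$ are symmetric.
- **(P)** The nominal edge weights are nonnegative. The disturbances may be of either type.
- **(D)** All disturbances are directed. The weights are arbitrary.

Case (D) is the general model of [1, Definition 3], and the simulated networks of [1] fall under (U).

### C. The Worst-Case Gain and the Attack Exponent

Let $\Phi_\eta(t)$ be the transition matrix of (1) from time $0$ to time $t$.

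**Definition 1.** The *worst-case gain* at energy $E$ is

$$\Gamma(E)=\sup\big\{|x(t)|^2:\ t\ge0,\ x(0)=0,\ \|v\|_2\le1,\ \|\eta\|_2^2\le E\big\}.$$

A number $\theta>0$ is *admissible* if $\sup_{t,\eta}e^{-\theta\|\eta\|_2^2}\|\Phi_\eta(t)\|^2<\infty$. The *attack exponent* $\kappa$ is the infimum of the admissible numbers.

We are interested in estimates of the form

$$\Gamma(E)\le Me^{\theta E}\quad\text{for all }E\ge0.\tag{2}$$

**Lemma 1.** *The exponent $\kappa$ is finite, and every $\theta>\kappa$ satisfies (2) for some $M$. If $(N_0,B)$ is controllable, every $\theta>0$ satisfying (2) is admissible, so $\kappa=\limsup_{E\to\infty}E^{-1}\log\Gamma(E)$.*

*Proof.* Let $QN_0+N_0^\top Q=-I$. For $v=0$, completing squares gives $\frac d{dt}x^\top Qx\le(-\alpha+\theta_0|\eta|^2)x^\top Qx$ for some $\alpha,\theta_0>0$. Hence $\|\Phi_\eta(t)\|^2\le Ce^{-\alpha t+\theta_0\|\eta\|_2^2}$, and $\kappa$ is finite.

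Take a weighted geometric mean of this bound and the bound for an admissible number below $\theta$. This gives $\|\Phi_\eta(t)\|^2\le C'e^{-\alpha't+\theta\|\eta\|_2^2}$ with $\alpha'>0$. Variation of constants and Cauchy–Schwarz now yield (2).

Under controllability, every unit vector is reached with $\eta=0$ and $\|v\|_2^2\le C''$. Attacking afterwards shows that $\|\Phi_\eta(t)\|^2\le C''\Gamma(\|\eta\|_2^2)$. ∎

## III. Energy-Based Performance Measure and Its Properties

### A. The $\mathcal H_2$-norm as a Bound on the Attack Exponent

Let $r$ be the spectral radius of the order-preserving linear map

$$\mathcal T(P)=\int_0^\infty e^{N_0t}\sum_kN_kPN_k^\top e^{N_0^\top t}\,dt .$$

**Theorem 2** ([14], [3]). *For $\theta>0$, the following are equivalent:*

1. *$\theta>r$.*
2. *$I\otimes N_0+N_0\otimes I+\theta^{-1}\sum_kN_k\otimes N_k$ is Hurwitz.*
3. *Some $P'\succ0$ satisfies $N_0P'+P'N_0^\top+\theta^{-1}\sum_kN_kP'N_k^\top\prec0$.*

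*In that case (2) holds with $M=\operatorname{trace}P_\theta$, where*

$$N_0P_\theta+P_\theta N_0^\top+\theta^{-1}\sum_kN_kP_\theta N_k^\top+BB^\top=0.$$

The last statement is [3, Theorem 4.1 and Remark 1], combined with linearity of the state in $v$. The cost used in [1] is $\operatorname{trace}P_1$, and the mean-square stability assumption made there says $r<1$. Thus $r$ is the best exponent that Theorem 2 offers, even after rescaling the disturbances. We first determine when it reflects an actual attack.

**Theorem 3.** *Let $\mathcal E_a$ have no self-loops, and let all disturbances be directed.*

1. *If $\mathcal E_a=\mathcal I\times\mathcal J$ for two sets of nodes, then $r\le10240\,mn^2\kappa$ for every Hurwitz $N_0$.*
2. *Otherwise there is a family of Hurwitz matrices $N_0$, with nonnegative edge weights and entries in $[-1,1]$, along which $\kappa$ stays bounded and $r\to\infty$.*

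*Proof.* Put $W_j=\int_0^\infty e^{N_0t}E_{jj}e^{N_0^\top t}dt$ and $h_{ij}=(W_j)_{ii}=\int_0^\infty(e^{N_0t})_{ij}^2\,dt$. Then $\mathcal T(P)=\sum_{(i,j)\in\mathcal E_a}P_{ii}W_j$.

For a product set, $\mathcal T$ has rank one and $r=\sum_{(i,j)\in\mathcal E_a}h_{ij}$. Lemma 8 in the Appendix bounds each term by $10240\,n^2\kappa$.

Otherwise there are $(i_1,j_1),(i_2,j_2)\in\mathcal E_a$ with $(i_2,j_1)\notin\mathcal E_a$. The sets $\{j_1,i_2\}$ and $\{j_2,i_1\}$ are then disjoint. Let $u$ be the indicator vector of the first set. For $0<\varepsilon<1$, put

$$N_0=-I+(1-\varepsilon)ue_{j_1}^\top+\tfrac12E_{i_1j_2}.$$

The $(i_2,j_1)$ entry of $e^{N_0t}$ is $e^{-\varepsilon t}$ or $e^{-\varepsilon t}-e^{-t}$. The $(i_1,j_2)$ entry is $e^{-t/2}$ or $te^{-t}/2$. Since $\mathcal T^2(W_{j_1})\succeq h_{i_2j_1}h_{i_1j_2}W_{j_1}$, we get $r^2\ge h_{i_2j_1}h_{i_1j_2}\to\infty$ as $\varepsilon\to0$.

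To bound $\kappa$, replace the basis vector $e_{j_1}$ by $u$. Let $z$ be the new coordinate vector, and let $z'$ omit its coordinate $j_1$. The drift becomes $-I+(1-\varepsilon)E_{j_1j_1}+\frac12E_{i_1j_2}$. The transformed $N_k$ do not depend on $\varepsilon$. Their $(j_1,j_1)$ entries are $e_{j_1}^\top N_ku=0$, because neither $(j_1,j_1)$ nor $(i_2,j_1)$ is attacked. Thus, for $v=0$,

$$\tfrac d{dt}|z|^2\le-|z'|^2+2C|\eta||z||z'|\le C^2|\eta|^2|z|^2,$$

with $C$ independent of $\varepsilon$. Hence $\kappa\le C^2$. ∎

The smallest instance of part 2 is a pair of nodes attacked in both directions.

### B. Attack Gramians

**Definition 2.** A matrix $P\succ0$ is an *attack Gramian at level* $\theta>0$ if there are skew-symmetric matrices $S_1,\dots,S_m$ with

$$N_0P+PN_0^\top+\frac1\theta\sum_k(N_kP+S_k)P^{-1}(N_kP+S_k)^\top+BB^\top\prec0.\tag{3}$$

The infimum of the levels at which an attack Gramian exists is denoted by $\hat\kappa$.

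By a Schur complement, (3) is a linear matrix inequality in $(P,S_1,\dots,S_m)$. So $\hat\kappa$ can be found by bisection and semidefinite programming. It does not depend on $B$, since the other terms are homogeneous in the variables.

**Theorem 4.** *An attack Gramian at level $\theta$ gives (2) with $M=\|P\|$. For $\theta>r$, attack Gramians exist arbitrarily close to $P_\theta$. Moreover, $\kappa\le\hat\kappa\le r$.*

*Proof.* Set $Q=P^{-1}$ and $Y_k=Q(N_kP+S_k)^\top Q$. As $S_k$ varies, $Y_k$ ranges over all matrices for which $Y_k-QN_k$ is skew-symmetric. Inequality (3) becomes

$$QN_0+N_0^\top Q+\frac1\theta\sum_kY_k^\top Q^{-1}Y_k+QBB^\top Q\prec0.\tag{4}$$

Since $x^\top QN_kx=x^\top Y_kx$, we have

$$2\eta_kx^\top QN_kx\le\theta\eta_k^2\,x^\top Qx+\theta^{-1}x^\top Y_k^\top Q^{-1}Y_kx .$$

Also $2x^\top QBv\le|v|^2+|B^\top Qx|^2$. Therefore $\frac d{dt}x^\top Qx\le\theta|\eta|^2x^\top Qx+|v|^2$. Gronwall's inequality gives (2) and shows that $\theta$ is admissible.

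For $\theta>r$, take $S_k=0$ and $P=P_\theta+\varepsilon P'$, with $P'$ from Theorem 2. ∎

*Remark.* The choice $S_k=0$ gives the usual Gramian. The choice $S_k=PN_k^\top-N_kP$ gives the "type II" Gramian of [15]. Either choice, made on all edges, requires $\theta>r$, by Theorem 2 and its transpose. The improvement comes from letting the multipliers vary.

### C. A Converse Theorem

We can now state the main result.

**Theorem 5.** *Suppose Assumption 1 holds, and put*

$$\Lambda=192\,n^3\ \text{ in cases (U) and (P)},\qquad \Lambda=4\cdot10^6\,mn^5\ \text{ in case (D)}.$$

*Suppose (2) holds with an admissible $\theta$; admissibility is automatic when $\theta>0$ and $(N_0,B)$ is controllable. Then there is an attack Gramian at level $\Lambda\theta$ with $\|P\|\le17n^2M$. In particular, with or without controllability,*

$$\kappa\le\hat\kappa\le\Lambda\kappa .$$

The proof is in the Appendix, and the numerical constants have not been optimized. The theorem gives infeasibility of (3) an operational meaning: if there is no solution at level $\theta$, then attacks achieve an exponent of at least $\theta/\Lambda$. By Theorem 3, this is false for $S_k=0$, whatever function of $n$ and $m$ replaces $\Lambda$.

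For undirected networks more can be said.

**Theorem 6.** *In case (U), with $L=-N_0$,*

$$\kappa=\max_{|x|=1}\frac{\sum_k(x^\top N_kx)^2}{2\,x^\top Lx},\tag{5}$$

*and $\hat\kappa\le n\kappa$.*

*Proof of (5).* Call the maximum $\theta$. For $v=0$ and $x\ne0$,

$$\tfrac d{dt}|x|^2\le-2x^\top Lx+\frac{\sum_k(x^\top N_kx)^2}{\theta|x|^2}+\theta|\eta|^2|x|^2\le\theta|\eta|^2|x|^2.$$

Hence $\kappa\le\theta$.

Conversely, take a unit maximizer $x$ and the constant attack $\eta_k=x^\top N_kx/\theta$. Then $\theta|\eta|^2=2x^\top Lx$. The symmetric matrix $-L+\sum_k\eta_kN_k$ has Rayleigh quotient $\theta|\eta|^2/2$ at $x$. Applying this attack on $[0,t]$ gives $\|\Phi_\eta(t)\|^2\ge e^{\theta|\eta|^2t}$, so $\kappa\ge\theta$. ∎

The bound $\hat\kappa\le n\kappa$ is proved at the end of the Appendix.

## IV. Optimal Strategy

A designer has a set $\mathcal E_v$ of vulnerable edges and can protect $\ell<|\mathcal E_v|$ of them. Against an adversary with a large energy budget, the counterpart of the protection problem in [1] is

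$$\min\big\{\kappa(\mathcal E_a):\ \mathcal E_a\subseteq\mathcal E_v,\ |\mathcal E_a|\ge|\mathcal E_v|-\ell\big\}.\tag{6}$$

**Corollary 7.** *Suppose Assumption 1 holds with all vulnerable edges exposed. A feasible set minimizing $\hat\kappa$ solves (6) within the factor $\Lambda$, evaluated at $m=|\mathcal E_v|$. In case (U) the factor is $n$.*

*Proof.* Let $\hat{\mathcal E}$ minimize $\hat\kappa$ and let $\mathcal E_*$ solve (6). Then $\kappa(\hat{\mathcal E})\le\hat\kappa(\hat{\mathcal E})\le\hat\kappa(\mathcal E_*)\le\Lambda\kappa(\mathcal E_*)$. In case (U), use Theorem 6 for the last step. ∎

The corollary concerns the choice of cost. The search over edge sets remains combinatorial. Section V-C shows that minimizing the $\mathcal H_2$-norm has no guarantee of this kind.

## V. Examples

### A. The Ring Graph

Attack the directed ring $1\to2\to3\to4\to1$, with $N_0=-\operatorname{diag}(d)$, $d=(\varepsilon,\varepsilon,1,1)$ and $0<\varepsilon<1$. We claim that

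$$\tfrac1{25}\varepsilon^{-1/4}\le\kappa\le\hat\kappa\le\varepsilon^{-1/4},\qquad r=\tfrac12\varepsilon^{-1/2}.$$

The map $\mathcal T$ shifts diagonal entries cyclically with weights $1/(2d_j)$, which gives $r$.

For the upper bound, take $P=\operatorname{diag}(p)$ in (3) and drop $BB^\top$. With $S_k=0$, the edge $(i,j)$ contributes $\theta^{-1}p_iE_{jj}$. With the type II choice, it contributes $\theta^{-1}(p_i^2/p_j)E_{ii}$. So the multiplier selects which endpoint pays for the edge. Charge each edge to its faster endpoint. A node is charged at most twice, so it suffices that $p_i/p_j<\theta\max(d_i,d_j)$ on every edge. This can be arranged when $\theta^4\varepsilon>1$.

For the lower bound, start at $e_1$ and attack the edges in turn. On $(i,j)$ use a positive constant input of energy $E_0$ and duration $T=1/\max(d_i,d_j)$. The final $x_j$ is at least $\sqrt{E_0T}/e$ times the initial $x_i$. One round therefore multiplies $x_1$ by at least $e^{-4}E_0^2\varepsilon^{-1/2}$, which equals $e$ for $E_0=e^{5/2}\varepsilon^{1/4}$. Hence $\kappa\ge1/(2E_0)\ge\varepsilon^{-1/4}/25$.

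Under a constant attack, the eigenvalues satisfy $(\lambda+\varepsilon)^2(\lambda+1)^2=\eta_1\eta_2\eta_3\eta_4$, so $2\operatorname{Re}\lambda\le|\eta|^2/2$. On this ring, constant attacks underestimate $\kappa$ without bound, while the $\mathcal H_2$-norm overestimates it without bound.

### B. Identical Nodes and the Complete Graph

Let $N_0=-I$, and attack the edges of a simple undirected graph with clique number $\nu$. The Motzkin–Straus theorem [16] states that the maximum of $2\sum_{\{i,j\}\in\mathcal E_a}y_iy_j$ over probability vectors $y$ is $1-1/\nu$. With $y_i=x_i^2$, formula (5) gives

$$\kappa=1-1/\nu .$$

Computing $\kappa$ exactly is therefore NP-hard.

For the complete graph, inequality (3) without $BB^\top$ is convex and invariant under signed permutations of the nodes. By averaging and scaling, we may take $P=I$. Its trace then gives $2n\theta>\sum_k\|N_k+S_k\|_F^2\ge n(n-1)$. Thus $\hat\kappa\ge(n-1)/2=n\kappa/2$. The factor in Theorem 6 cannot be lowered below $n/2$, and neither can $\Lambda$ in case (P).

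### C. A Protection Decision

Let $N_0=-\operatorname{diag}(K,1/K,1,1)$ with $K>16$, and let $B=I$. The undirected edges $\{1,2\}$ and $\{3,4\}$ are vulnerable, and one can be protected. Every nonempty exposed set has $r=1/2$, so all the $\mathcal H_2$-norms are finite.

With $\{1,2\}$ exposed, the Gramian $P_1$ has diagonal block $\operatorname{diag}\big(\frac{K+2}{3K},\frac{2K+1}3\big)$ on these nodes. Exposing this edge raises the $\mathcal H_2$ cost by $(K+4+1/K)/6$. Exposing $\{3,4\}$ raises it by $1$. The $\mathcal H_2$ criterion therefore leaves $\{3,4\}$ exposed.

With $\|v\|_2\le1$, the attacker can then steer the state along $e_3+e_4$ to squared norm arbitrarily close to $1/2$. Applying $\eta=2$ for time $E/4$ gives

$$\Gamma(E)\ge\tfrac12e^{E/2}.$$

If $\{1,2\}$ is left exposed instead, use $4\eta x_1x_2\le Kx_1^2+4\eta^2x_2^2/K$ and $2x^\top v\le|x|^2/K+K|v|^2$. They give $\frac d{dt}|x|^2\le4\eta^2|x|^2/K+K|v|^2$, and hence

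$$\Gamma(E)\le Ke^{4E/K}.$$

For $K=100$ and $E=50$, the first gain exceeds $10^{10}$ and the second is below $740$. The cost $\hat\kappa$ makes the second choice, since Theorem 6 gives $\hat\kappa\le8/K$ for $\{1,2\}$ and $\hat\kappa\ge1/2$ for $\{3,4\}$.

## VI. Conclusions and Future Works

The $\mathcal H_2$-norm measures the effect of white-noise link fluctuations exactly, but it can misjudge a deliberate attack by an arbitrary factor in the exponent. Under Assumption 1, inequality (3) estimates that exponent within a factor depending only on the size of the network.

Three questions remain open. For nonnegative weights, the best power of $n$ in $\Lambda$ lies between one and three. Theorem 5 does not cover undirected disturbances on networks outside cases (U) and (P). Finally, we have not studied efficient ways to minimize $\hat\kappa$ over edge sets.

## References

[1] A. C. B. de Oliveira, M. Siami, and E. D. Sontag, "Edge selection in bilinear dynamical networks," arXiv:2009.03884.

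[2] L. Zhang and J. Lam, "On $H_2$ model reduction of bilinear systems," *Automatica*, vol. 38, 2002.

[3] M. Redmann, "Bilinear systems – a new link to $\mathcal H_2$-norms, relations to stochastic systems and further properties," arXiv:1910.14427.

[4] G. Lindmark and C. Altafini, "Investigating the effect of edge modifications on networked control systems," arXiv:2007.13713.

[5] S. Liu, S. Martínez, and J. Cortés, "Iterative algorithms for assessing network resilience against structured perturbations," arXiv:2105.07080.

[6] Y. Zhao and J. Cortés, "Gramian-based reachability metrics for bilinear networks," arXiv:1509.02877.

[7] E. D. Sontag, "Comments on integral variants of ISS," *Systems Control Lett.*, vol. 34, 1998.

[8] H. Faßbender, S. Gugercin, and T. Peters, "Bilinear systems with quadratic outputs: $\mathcal H_2$ analysis, optimality conditions for model reduction, and algorithmic solutions," arXiv:2607.19507.

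[9] M. Redmann, "Tree-based solution representations for quadratic bilinear systems and their consequences in model order reduction," arXiv:2607.07841.

[10] V. D. Blondel, Y. Nesterov, and J. Theys, "On the accuracy of the ellipsoid norm approximation of the joint spectral radius," *Linear Algebra Appl.*, vol. 394, 2005.

[11] X. Li and B. Zhou, "Sharp similarity bounds for transient peaks of matrix powers and exponentials," arXiv:2612.44172.

[12] M. K. H. Fan, A. L. Tits, and J. C. Doyle, "Robustness in the presence of mixed parametric uncertainty and unmodeled dynamics," *IEEE Trans. Automat. Control*, vol. 36, 1991.

[13] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems Control Lett.*, vol. 9, 1987.

[14] T. Damm, *Rational Matrix Equations in Stochastic Control*. Springer, 2004.

[15] P. Benner, T. Damm, and Y. R. Rodriguez Cruz, "Dual pairs of generalized Lyapunov inequalities and balanced truncation of stochastic linear systems," *IEEE Trans. Automat. Control*, vol. 62, 2017.

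[16] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

[17] G.-C. Rota and G. Strang, "A note on the joint spectral radius," *Indag. Math.*, vol. 22, 1960.

[18] A. A. Pekarskii, "Inequalities of Bernstein type for derivatives of rational functions, and inverse theorems of rational approximation," *Math. USSR-Sb.*, vol. 52, 1985.

[19] V. V. Peller, *Hankel Operators and Their Applications*. Springer, 2003.

[20] P. Borwein and T. Erdélyi, "Pointwise Remez- and Nikolskii-type inequalities for exponential sums," *Math. Ann.*, vol. 316, 2000.

[21] D. J. H. Garling and Y. Gordon, "Relations between some constants associated with finite dimensional Banach spaces," *Israel J. Math.*, vol. 9, 1971.

## Appendix

### Proof of Theorem 5

We use four lemmas. Lemmas 8 and 9 construct a norm in which the first Volterra kernel is small. Lemma 10 turns scalar estimates into norm estimates. Lemma 11 describes the obstruction to solving (3), which we then rule out.

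For admissible $\theta$, following the extremal-norm construction of [17], put

$$V_\theta(x)=\sup_{t,\eta}e^{-\theta\|\eta\|_2^2/2}|\Phi_\eta(t)x|.$$

This is a norm with $V_\theta(x)\ge|x|$. Concatenating attacks gives

$$V_\theta(\Phi_\eta(t)x)\le e^{\theta\|\eta\|_2^2/2}V_\theta(x).\tag{7}$$

**Lemma 8.** *If $N_k=bc^\top$ and $g(t)=c^\top e^{N_0t}b$, then $\|g\|_2^2\le10240\,n^2\kappa$.*

*Proof.* Assume $g\ne0$. Write $s=\sigma+\mathrm i\omega$, and let

$$G(s)=c^\top(sI-N_0)^{-1}b,\qquad \mu=\max_{\sigma>0,\ \omega\in\mathbb R}\sigma|G(s)|^2 .$$

The maximum exists because $\sigma|G|^2$ vanishes on the imaginary axis and at infinity. We prove $\|g\|_2^2\le20n\mu$ and $\mu\le512n\kappa$.

*Step 1: finding a large frequency response.* The first inequality is a dual form of a Bernstein inequality for rational functions [18]. We prove it by a weighted Hankel argument in the style of [19].

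The symmetric kernel $(tu)^{-1/4}g(t+u)$ on $(0,\infty)^2$ has rank at most $n$. Its squared $L^2$ norm is $\pi\|g\|_2^2$. It therefore equals $\sum_l\lambda_lf_l(t)f_l(u)$, with the $f_l$ real and orthonormal and $\sum_l|\lambda_l|\le\sqrt{\pi n}\,\|g\|_2$.

Let $F_l$ be the Laplace transform of $t^{1/4}f_l(t)$. Then

$$-G'(s)=\iint g(t+u)e^{-s(t+u)}\,dt\,du=\sum_l\lambda_lF_l(s)^2 .$$

Plancherel's theorem gives two identities for integrals over the right half-plane:

$$\iint|F_l|^2\sigma^{-1/2}\,d\omega\,d\sigma=\pi\sqrt{2\pi},\qquad-\iint\overline G\,G'\,d\omega\,d\sigma=\pi\|g\|_2^2 .$$

Since $|G|\le\sqrt{\mu/\sigma}$, we obtain $\pi\|g\|_2^2\le\sqrt\mu\,\pi\sqrt{2\pi}\,\sqrt{\pi n}\,\|g\|_2$. Thus $\|g\|_2^2\le2\pi^2n\mu\le20n\mu$.

*Step 2: the response must oscillate rapidly.* Fix an admissible $\theta$ and a maximizer $s$ with $\omega\ge0$. From now on $G$ stands for $G(s)$. Suppose, for a contradiction, that $A:=\mu/\theta>512n$.

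If $\omega=0$, the constant attack $\eta_k=1/G$ creates the eigenvalue $\sigma$, and (7) gives $A\le1/2$. So $\omega>0$. Put $q=\sigma/\omega$ and

$$\xi(\varphi)=\operatorname{Im}\big(e^{\mathrm i\varphi}(sI-N_0)^{-1}b/G\big),\qquad x_0(t)=e^{\sigma t}\xi(\omega t),\qquad w_0(t)=\operatorname{Im}(e^{st}/G).$$

Then $\dot x_0=N_0x_0+bw_0$ and $c^\top x_0=e^{\sigma t}\sin\omega t$. Away from the zeros of the sine, $x_0$ is produced by the real attack $\eta_k=w_0/c^\top x_0$.

Let $0<\delta\le\pi/4$. On the interval $\delta\le\omega t\le\pi-\delta$, this attack has energy at most $2\cot\delta/(\omega|G|^2)\le2/(\delta\omega|G|^2)$. By (7),

$$V_\theta(\xi(\varphi))\le e^{q/(\delta A)-q(\varphi-\delta)}\,V_\theta(\xi(\delta)),\qquad\delta\le\varphi\le\pi-\delta .$$

Now $2\cos(2\delta)\,\xi(\delta)=\xi(3\delta)-\xi(\pi-\delta)$, and $\xi(\delta)\ne0$. The triangle inequality gives

$$2-4\delta^2\le e^{q/(\delta A)}\big(e^{-2q\delta}+e^{-q(\pi-2\delta)}\big).$$

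For $\delta=1/32$, the right side is at most $1+e^{-3q}$, so $q<1/100$. For $\delta=1/A$, it is at most $e^q+e^{-2q}\le2-q+3q^2$. Consequently

$$q\le5/A^2<1/(52000\,n^2).\tag{8}$$

*Step 3: passing through a zero of the output.* We modify $w_0$ so that it vanishes near $t=0$ but has the same effect over half a period. Let

$$T=\frac{\pi}{2\omega},\qquad\tau=\frac T{8n},\qquad J=[-T,T],\qquad J_0=[-\tau,\tau].$$

The functions $f(t)=p^\top e^{-N_0t}b$, with $p\in\mathbb R^n$, form a translation-invariant space of dimension at most $n$. We use an averaging argument from [20]. For an orthonormal basis of this space in $L^2[0,T/2]$, the sum of squares has mean at most $2n/T$. Hence there is $t_0\in[0,T/2]$ with $f(t_0)^2\le(2n/T)\int_0^{T/2}f^2$ for all $f$ in the space. Translation gives $f(t)^2\le(2n/T)\int_Jf^2$ for $t\in J_0$. Integrating over $J_0$ and rearranging, we obtain

$$\int_{J_0}f^2\le\int_{J\setminus J_0}f^2 .$$

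By (8), $w_0^2\le2/|G|^2$ on $J$. The Riesz representation theorem now gives $w_1\in L^2(J\setminus J_0)$ with

$$\int_{J\setminus J_0}fw_1=\int_{J_0}fw_0\ \text{ for all }f,\qquad\|w_1\|_2^2\le\int_{J_0}w_0^2\le\frac{4\tau}{|G|^2}.$$

Set $w=0$ on $J_0$ and $w=w_0+w_1$ on $J\setminus J_0$. Solve $\dot x=N_0x+bw$ from $x(-T)=x_0(-T)\ne0$. By the choice of $w_1$,

$$x(T)=x_0(T)=-e^{2\sigma T}x(-T).$$

Step 1 and (8) show that, throughout $J$,

$$|c^\top(x-x_0)|^2\le\|g\|_2^2\,\frac{8\tau}{|G|^2}\le20\sigma T=10\pi q\le\frac1{(40n)^2}.$$

On $J\setminus J_0$ we have $|c^\top x_0|\ge0.7|t|/T$ and $1/(40n)\le0.2|t|/T$. Thus $|c^\top x|\ge|t|/(2T)$ there.

It follows that $x$ is produced by the attack $\eta_k=w/c^\top x$, taken to be zero on $J_0$. Its energy is at most

$$8T^2\int_{J\setminus J_0}\frac{w_0^2+w_1^2}{t^2}\,dt\le\frac{64T^2}{\tau|G|^2}=\frac{512nT}{|G|^2}.$$

Then (7) gives $2\sigma T\le256n\theta T/|G|^2$, that is, $A\le128n$. This is a contradiction. Hence $\mu\le512n\theta$ for every admissible $\theta$. ∎

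For a norm $V$, define

$$\beta^2=\sup\Big\{\sum_k\int_0^T\big(p^\top e^{N_0(T-s)}N_ke^{N_0s}x\big)^2ds:\ T>0,\ V(x)\le1,\ V^*(p)\le1\Big\}.\tag{9}$$

This is finite because $N_0$ is Hurwitz. Equivalently, $\beta$ is the supremum of $\|D_\eta(T)\|_V$ over $T$ and $\|\eta\|_2=1$, where

$$D_\eta(T)=\sum_k\int_0^T\eta_k(s)\,e^{N_0(T-s)}N_ke^{N_0s}\,ds$$

is the first-order term of the Volterra series of $\Phi_\eta(T)$.

**Lemma 9.** *Under the hypotheses of Theorem 5, there is a norm $V$ such that, for all $x$, $v$ and $t,T\ge0$,*

$$|x|\le V(x),\qquad V(e^{N_0t}x)\le V(x),\qquad V\Big(\int_0^Te^{N_0s}Bv(s)\,ds\Big)\le\sqrt M\,\|v\|_2,\tag{10}$$

*and $64n^3\beta^2\le\Lambda\theta$.*

*Proof. Case (U).* Take the Euclidean norm. Then (10) holds because $L\succ0$ and $\Gamma(0)\le M$.

Write $\mathbf N(p,x)=(p^\top N_kx)_k$. By symmetry, $4\mathbf N(p,x)=\mathbf N(p+x,p+x)-\mathbf N(p-x,p-x)$. Applying (5) to both terms and then Cauchy–Schwarz gives

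$$|\mathbf N(p,x)|^2\le\frac\kappa2\big(|p|^2+|x|^2\big)\big(p^\top Lp+x^\top Lx\big).\tag{11}$$

Apply this to $e^{-L(T-s)}p$ and $e^{-Ls}x$, and use $\int_0^\infty e^{-Ls}Le^{-Ls}ds=I/2$. The result is $\beta^2\le\kappa\le\theta$.

*Case (P).* Let $\operatorname{abs}$ denote the entrywise absolute value, and put

$$V(x)=\sup_{t,\ \eta\ge0}e^{-\theta\|\eta\|_2^2/2}\,|\Phi_\eta(t)\operatorname{abs}x|.$$

For $\eta\ge0$, every term of the Volterra series is entrywise nonnegative. Thus $V$ is a norm, is monotone in $\operatorname{abs}x$, and satisfies (7) for $\eta\ge0$. This gives the first two parts of (10).

For the third part, since $B\ge0$ we may replace $v$ by $\operatorname{abs}v$. The integral is then a nonnegative state reached from zero without attacking the edges. Apply (2) to any attack that follows.

Finally, $\operatorname{abs}(D_\eta(T)x)\le\Phi_{\operatorname{abs}\eta}(T)\operatorname{abs}x$ entrywise. Hence $\|D_\eta(T)\|_V\le\sqrt e$ when $\|\eta\|_2^2=1/\theta$. So $\beta^2\le e\theta\le3\theta$.

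*Case (D).* Take $V=V_\theta$. Property (10) follows from (7) and (2) in the same way. Let $\beta_k$ be (9) with only the $k$th term retained, so that $\beta^2\le\sum_k\beta_k^2$.

Write $N_k=bc^\top$, and let $g$ be as in Lemma 8. Attack only this edge, with energy $E=1/(10240\,n^2\theta)$. Then $E\|g\|_2^2\le1$. For $V(x),V^*(p)\le1$, the term of order $j$ in $p^\top\Phi_\eta(T)x$ is

$$\int_{0<s_1<\dots<s_j<T}\big(p^\top e^{N_0(T-s_j)}b\big)\prod_{l<j}g(s_{l+1}-s_l)\,\big(c^\top e^{N_0s_1}x\big)\prod_{l\le j}\eta_k(s_l)\,ds .$$

Fix the gaps $s_{l+1}-s_l$. The squared product of the two outer factors then has integral at most $\beta_k^2$ in $s_1$. By Cauchy–Schwarz, the term has absolute value at most

$$\beta_k\|g\|_2^{j-1}\sqrt{E^j/j!}\le\beta_k\sqrt{E/j!}.$$

The odd-order terms sum to $\frac12(\Phi_\eta-\Phi_{-\eta})$, whose $V$-norm is at most $e^{\theta E/2}\le1.01$. Isolating the first-order term and taking suprema gives

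$$\beta_k\sqrt E\le1.01+\beta_k\sqrt E\sum_{j=3,5,\dots}(j!)^{-1/2}\le1.01+0.52\,\beta_k\sqrt E .$$

Thus $\beta_k^2\le5/E$, and $\beta^2\le51200\,mn^2\theta$. ∎

The next lemma is the classical bound on the 2-summing norm of a finite-dimensional space [21].

**Lemma 10.** *Let a real vector space of dimension $D$ have norm $\|u\|=\sup_{\phi\in\mathcal A}|\phi(u)|$, where $\mathcal A$ is a set of linear functionals. Let $f$ be a square-integrable function with values in this space. If $\int\phi(f)^2\le\alpha$ for all $\phi\in\mathcal A$, then $\int\|f\|^2\le D\alpha$.*

*Proof.* Write $f=\sum_lf_lu_l$ with at most $D$ orthonormal scalar functions $f_l$. The hypothesis says $\sum_l\phi(u_l)^2\le\alpha$. By Cauchy–Schwarz, $\|f\|^2\le\alpha\sum_lf_l^2$. Integrate. ∎

**Lemma 11.** *Let $\vartheta,\gamma>0$, and allow $B=0$. Suppose no attack Gramian at level $\vartheta$ satisfies $P\prec\gamma I$. Then for some $1\le d\le n$ there are $X\in\mathbb R^{n\times d}$ of rank $d$, symmetric $d\times d$ matrices $Z_k$, and matrices $F,R,U$ with*

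$$N_0X+XF+\sum_kN_kXZ_k+BU=0,\tag{12}$$

$$F+F^\top+\vartheta\sum_kZ_k^2+RR^\top\preceq0,\qquad\|XR\|_F^2\ge\gamma\|U\|_F^2 .\tag{13}$$

*Proof.* Take any symmetric $Q$, any real $\tau$, and any $Y_k$ with $Y_k-QN_k$ skew-symmetric. Let $\mathcal M$ be the symmetric matrix of the quadratic form

$$-2x^\top Q(N_0x+Bu)-2\sum_k\xi_k^\top Y_kx+\vartheta\sum_k\xi_k^\top Q\xi_k+\tau|u|^2$$

in $(x,u,\xi_1,\dots,\xi_m)$. The pairs $(\mathcal M,\gamma Q-\tau I)$ form a linear space.

If both members of a pair were positive definite, we could scale to $\tau=1$. Minimizing over $u$ and the $\xi_k$ would give (4) at level $\vartheta$, with $Q^{-1}\prec\gamma I$. This is excluded. By separation, some nonzero pair $(\Omega,W)$ of positive semidefinite matrices is orthogonal to the space.

Factor $\Omega$ as a matrix times its transpose. After an orthogonal change of columns, the block rows of the factor are $[X\ \ 0]$, $[U\ \ U']$ and $[\Xi_k\ \ \Xi_k']$, where $X$ has full column rank $d\ge0$.

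Varying the skew-symmetric parts shows that each $X\Xi_k^\top$ is symmetric. Hence $\Xi_k=XZ_k$ with $Z_k$ symmetric. Varying $\tau$ gives $\operatorname{trace}W=\|U\|_F^2+\|U'\|_F^2$. Varying $Q$ gives, with $H=N_0X+BU+\sum_kN_kXZ_k$,

$$HX^\top+XH^\top=\vartheta\sum_k\big(XZ_k^2X^\top+\Xi_k'\Xi_k'^\top\big)+\gamma W.\tag{14}$$

If $d=0$, these identities force $(\Omega,W)=0$. So $d\ge1$.

Let $X^\top p=0$. The quadratic form of (14) vanishes at $p$, so every term on its right side annihilates $p$. Thus $Wp=0$ and $XH^\top p=0$, which implies $H^\top p=0$. We can therefore write $H=-XF$ and $\gamma W=XRR^\top X^\top$. The first identity is (12). Substituting both in (14), and using the formula for $\operatorname{trace}W$, gives (13). ∎

We now combine the lemmas.

*Proof of Theorem 5.* Let $\vartheta=\Lambda\theta$ and $\gamma=17n^2M$. Note that $M\ge\Gamma(0)>0$. Suppose the conclusion fails. Take $X,F,Z_k,R,U$ from Lemma 11 and $V$ from Lemma 9.

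By (13), $\|e^{Ft}\|\le1$ for $t\ge0$. Also

$$\tfrac d{dt}\|e^{Ft}\|_F^2=\operatorname{trace}\big(e^{F^\top t}(F+F^\top)e^{Ft}\big)=\operatorname{trace}\big(e^{Ft}(F+F^\top)e^{F^\top t}\big).$$

Integrating both expressions and using (13) gives

$$\int_0^\infty\sum_k\big(\|Z_ke^{Ft}\|_F^2+\|e^{Ft}Z_k\|_F^2\big)dt\le\frac{2n}\vartheta,\qquad\int_0^\infty\|e^{Ft}R\|_F^2\,dt\le n.\tag{15}$$

This is where the multipliers matter. They force $Z_k$ to be symmetric, so (15) controls the product in both orders.

Define

$$\Psi(t)=e^{N_0t}\Big(\sum_kN_kXZ_k+BU\Big)e^{Ft}.$$

By (12), $\Psi(t)=-\frac d{dt}\big(e^{N_0t}Xe^{Ft}\big)$. Integrating and substituting $t=2s$, we obtain

$$X=2\int_0^\infty e^{N_0s}\Psi(s)e^{Fs}\,ds.\tag{16}$$

Let $\psi(t)=\max_{|\xi|=1}V(\Psi(t)\xi)$. This function decays exponentially, and it is not identically zero because $X\ne0$. Inserting (16) into the definition of $\Psi$ gives

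$$\psi(t)\le2\int_0^\infty a(t,s)z(t,s)\psi(s)\,ds+\psi_0(t),\tag{17}$$

where

$$a(t,s)^2=\sum_k\|e^{N_0t}N_ke^{N_0s}\|_V^2,\qquad z(t,s)^2=\sum_k\|e^{Fs}Z_ke^{Ft}\|^2,$$

and $\psi_0(t)^2=\sum_jV(e^{N_0t}BUe_j)^2$.

We estimate the kernel along each segment $t+s=T$. Apply Lemma 10 to the space of $n\times n$ matrices, with the functionals appearing in (9) and with the sum over $k$ included in the integral. This gives

$$\int_0^Ta(T-s,s)^2\,ds\le n^2\beta^2 .$$

On the same segment, one of $t$ and $s$ is at least $T/2$. Since $e^{Ft}$ is a contraction,

$$z(t,s)^2\le\sum_k\big(\|Z_ke^{FT/2}\|_F^2+\|e^{FT/2}Z_k\|_F^2\big).$$

Integrating in $T$, and using (15) and Lemma 9, yields

$$\int_0^\infty\!\!\int_0^\infty a^2z^2\,dt\,ds\le n^2\beta^2\cdot\frac{4n}\vartheta\le\frac1{16}.$$

The integral operator in (17) therefore has norm at most $1/2$ on $L^2$. Hence $\|\psi\|_2\le2\|\psi_0\|_2$.

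By (10), $\int_0^\infty(p^\top e^{N_0t}Bu)^2dt\le M|u|^2$ whenever $V^*(p)\le1$. Lemma 10, applied to each column of $U$, gives $\|\psi_0\|_2^2\le nM\|U\|_F^2$. In particular $U\ne0$, since $\psi\neq0$.

Finally, (10) gives $\|e^{N_0s}\Psi(s)\|\le\psi(s)$. By (15) and (16),

$$\|XR\|_F\le2\int_0^\infty\psi(s)\|e^{Fs}R\|_F\,ds\le2\sqrt n\,\|\psi\|_2\le4n\sqrt M\,\|U\|_F .$$

Together with (13), this gives $\gamma\le16n^2M$, a contradiction.

By Lemma 1, the result applies to every $\theta>\kappa$ with some $M$. Hence $\hat\kappa\le\Lambda\kappa$. ∎

### Proof of the Bound in Theorem 6

Let $0<\vartheta<\hat\kappa$, and apply Lemma 11 with $B=0$ and $\gamma=1$. For orthogonal $O$, the substitution $(X,F,Z_k,R)\mapsto(XO,O^\top FO,O^\top Z_kO,O^\top R)$ preserves (12) and (13). We may therefore assume that the columns $x_1,\dots,x_d$ of $X$ are orthogonal.

Multiply (12) on the left by $X^\top$ and take the trace. Using (13) and the symmetry of the $Z_k$, we obtain

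$$\sum_ix_i^\top Lx_i\le\sum_{k,i,j}\Big[(x_i^\top N_kx_j)(Z_k)_{ij}-\frac\vartheta4\big(|x_i|^2+|x_j|^2\big)(Z_k)_{ij}^2\Big].$$

Maximize each term over $(Z_k)_{ij}$ and apply (11):

$$\sum_ix_i^\top Lx_i\le\sum_{i,j}\frac{|\mathbf N(x_i,x_j)|^2}{\vartheta\big(|x_i|^2+|x_j|^2\big)}\le\frac{d\kappa}\vartheta\sum_ix_i^\top Lx_i .$$

The left side is positive, so $\vartheta\le d\kappa\le n\kappa$. Letting $\vartheta$ increase to $\hat\kappa$ completes the proof. ∎
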